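# Common Learning from Stationary Signals: A Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents learn a parameter, drawn from a finite set, from finite-valued private signals that may depend on the entire past. Let a nonincreasing sequence $v_n$ bound the effect of everything before the last $n$ periods on the log probability of the next signal profile. For stationary signals, individual learning implies common learning whenever $\sum_n\exp(-v_0-\cdots-v_{n-1})=\infty$. If the series converges and $nv_n$ has a (possibly infinite) limit, there are stationary ergodic signals with this memory bound from which the agents learn individually but not commonly. For $v_n=c/(n+1)$, the implication is therefore guaranteed exactly when $c\le1$. When the series diverges, common learning also has the same exponential rate as the slower agent's individual learning. This last result does not need stationarity, provided positive conditional probabilities are bounded away from zero.

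**Keywords:** Common learning, common belief, long memory, relative entropy.

**JEL Classification Numbers:** D82, D83.

## 1 Introduction

Agents who must act together need more than accurate beliefs. Each needs confidence in the other's beliefs, in the other's confidence, and so on. When private observations make a parameter approximate common knowledge in this sense, the parameter is commonly learned.

With finitely many signals drawn independently and identically over time, individual learning implies common learning (Cripps, Ely, Mailath, and Samuelson, 2008). In economic settings, however, signals usually depend on the past, through persistent shocks or through behavior. Cripps, Ely, Mailath, and Samuelson (2011), henceforth CEMS, show that a simple hidden Markov process can destroy common learning. They recover it when the hidden state is publicly reset, or when the signal distributions are well separated. Their results raise the question of how much dependence common learning can tolerate.

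This paper answers that question for two agents and stationary finite-valued signals, with no Markov structure imposed. Let $v_n$ bound the change in the log probability of the next signal profile caused by altering anything before the last $n$ periods. Individual learning implies common learning if

$$\sum_{n\ge0}e^{-(v_0+\cdots+v_{n-1})}=\infty. \tag{B}$$

Among bounds for which $nv_n$ has a limit in $[0,\infty]$, this condition is also necessary for such a guarantee. Memory that fades like $1/n$ is harmless, while memory that fades like $1.01/n$ need not be. Section 2 states the result.

Section 3 gives the counterexamples. In the main one, signals are binary and have full support, and the process restarts with probability at least $3/4$ in every period. Both agents learn exponentially fast. Yet, for some $q<1$, one of the parameter values is never common $q$-belief, at any date or history.

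Section 4 proves sufficiency. It also shows that under (B) the probability of lacking common belief in the truth is within a subexponential factor of the probability that the slower agent guesses wrongly. The proof introduces resets that *neither* agent observes and uses them to establish an entropy inequality. That inequality prevents doubt from spreading far through the belief hierarchy. We never need to compute either agent's beliefs about the other.

Section 5 treats ergodic hidden Markov processes whose signal support does not vary with the hidden state. For these, the separation and conditional independence assumptions of CEMS can be dropped. It also treats signals generated by fully mixed strategies with fading memory. The results do not contain the public reset theorem of CEMS or the reducible chains allowed by their Proposition 4.

Besides CEMS, the closest work is Frick, Iijima, and Ishii (2023), who use relative entropy to show that individual and common learning have the same rate for i.i.d. signals. Cripps (2024) studies i.i.d. signals that identify the parameter only partly. Steiner and Stewart (2011) study communication, and Sugaya and Yamamoto (2020) study common learning in equilibria of repeated games. Condition (B) is Berbee's (1987) condition for a process with infinite memory to have a unique stationary law. It is far from necessary for that purpose, since square summability of $v$ suffices (see Johansson, Öberg, and Pollicott, 2012). Our entropy inequality is a relative of those of Ahlswede and Gács (1976) for product measures and Caputo and Parisi (2021) for spin systems. Other borrowed tools are credited where they appear.

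## 2 Common Learning and Memory

### 2.1 The Model

A parameter $\theta$ is drawn from a finite set $\Theta$ according to a full-support prior $p$. At dates $t=1,2,\ldots$, agent $\ell\in\{1,2\}$ privately observes a signal $z_{\ell t}$ in a finite set $Z_\ell$. Given $\theta$, the profiles $z_t\in Z=Z_1\times Z_2$ have law $P^\theta$. The joint law of the parameter and signals is $P$.

Write $h_t=(z_1,\ldots,z_t)$ for the joint history and $h_{\ell t}$ for agent $\ell$'s part of it. At date $t$ we work on the finite set of pairs $(\theta,h_t)$ with positive probability. A parameter value, or a set of private histories, is identified with the corresponding event.

### 2.2 Common Learning

For an event $F$, let $B^q_t(F)$ be the event that $P(F\mid h_{\ell t})\ge q$ for both agents. The event that $F$ is *common $q$-belief* is $C^q_t(F)=\bigcap_{n\ge1}[B^q_t]^n(F)$.

**Definition 1.** *The agents* individually learn *if $P^\theta(B^q_t(\theta))\to1$ for all $\theta$ and $q\in(0,1)$. They* commonly learn *if $P^\theta(C^q_t(\theta))\to1$ for all $\theta$ and $q\in(0,1)$.*

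An event $F$ is *$q$-evident* if $F\subset B^q_t(F)$. We use the following result of Monderer and Samet (1989).

**Proposition 1.** *$C^q_t(\theta)$ is $q$-evident, and it contains every $q$-evident subset of $B^q_t(\theta)$.*

We measure individual learning by the larger of the two agents' probabilities of guessing the parameter wrongly,

$$r_t=\max_\ell E\Big[1-\max_\theta P(\theta\mid h_{\ell t})\Big].$$

For a probability vector $y$ we have $1-\sum_\theta y_\theta^2\le2(1-\max_\theta y_\theta)$. Markov's inequality therefore gives, for each agent,

$$\sum_\theta p(\theta)\,P^\theta\big(P(\theta\mid h_{\ell t})<q\big)\le\frac{2r_t}{1-q}. \tag{1}$$

### 2.3 The Memory Threshold

A *memory bound* is a nonincreasing sequence $v=(v_0,v_1,\ldots)$ in $[0,\infty]$. It is *regular* if $nv_n$ converges in $[0,\infty]$. Put $V_n=v_0+\cdots+v_{n-1}$ and $V_0=0$, so that (B) reads $\sum_ne^{-V_n}=\infty$.

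**Definition 2.** *The law $P^\theta$ has* memory at most $v$ *if*

$$P^\theta(z_{t+1}=z\mid h_t)\le e^{v_n}P^\theta(z_{t+1}=z\mid h'_t)$$

*for all $z$, whenever $v_n<\infty$, $t\ge n$, and $h_t,h'_t$ are histories with positive $P^\theta$-probability that agree in their last $n$ periods.*

Signals that are independent over time have memory zero. No restriction is placed on correlation across agents.

**Proposition 2 (Memory Threshold).** *Let $v$ be a memory bound.*

1. *Suppose (B) holds. If every $P^\theta$ is stationary with memory at most $v$, then individual learning implies common learning.*
2. *Suppose $v$ is regular and (B) fails. There is a model with $\Theta=\{\theta',\theta''\}$ and stationary ergodic laws of memory at most $v$ in which $r_t\to0$ exponentially, but for some $q<1$ the event $C^q_t(\theta')$ is empty for every $t$. If $v_0<\infty$, the signals can be taken binary, with full support.*

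The proposition identifies the memory bounds that guarantee common learning. A particular process with longer memory may still yield it, for instance if its signals are public.

## 3 Two Examples with No Common Learning

Both examples have $Z_\ell=\{0,1\}$ and two equally likely parameters. Under $\theta''$, all signals are independent fair coins. Under $\theta'$, each agent's next signal is $0$ with probability at most $1/3$ after every joint history. By the Azuma–Hoeffding inequality, counting zeros identifies the parameter with exponentially small error. An agent who has seen only zeros gives $\theta'$ probability less than $1/2$.

As in Rubinstein (1989) and the noisy clock of CEMS, common belief will fail through a chain of increasingly extreme histories. Here the chain is indexed by the longest run of consecutive zeros. Say that $P^{\theta'}$ *escalates* if there is $\eta\in(0,1)$ with the following property. At every $h_{\ell t}$ that is possible under $\theta'$ and whose longest run has length $n<t$, the conditional $P^{\theta'}$-probability that the other agent has a run longer than $n$ is at least $\eta$.

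**Lemma 1.** *If $P^{\theta'}$ escalates and $q>1/(1+\eta)$, then $C^q_t(\theta')$ is empty for all $t$.*

**Proof.** Suppose $C=C^q_t(\theta')$ is nonempty. Among the private histories of either agent that occur on $C$, choose one, $h$, with the longest run. By Proposition 1, $P(C\mid h)\ge q$ and $P(\theta'\mid h)\ge q>1/2$. In particular, $h$ is not all zeros. Given $h$, the other agent therefore has a longer run with probability at least $q\eta$, and that event is disjoint from $C$. Thus $q+q\eta\le1$, a contradiction. ∎

### 3.1 Slowly Fading Memory

Suppose $v_0<\infty$, $\sup_nnv_n<\infty$, and (B) fails. Let the *age* of the process be the number of consecutive profiles $(0,0)$ just realized. Fix $\zeta\in(0,1/16]$. Under $\theta'$, the next profile at age $j$ has the following distribution:

| Profile | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Probability | $\tfrac14e^{-v_j}$ | $\zeta$ | $\zeta$ | $1-2\zeta-\tfrac14e^{-v_j}$ |

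The age is an ergodic Markov chain. Start it from its stationary distribution, $\xi_j=\xi_04^{-j}e^{-V_j}$.

If two histories agree in their last $n$ periods, their ages are equal or both at least $n$. Across ages $j\ge n$, the first probability in the table varies by a factor of at most $e^{v_n}$. The last varies by a factor of at most $1+v_n/2$. So the memory is at most $v$.

**Lemma 2.** *For $\zeta$ sufficiently small, this process escalates.*

The proof is in Appendix A.1. An agent who sees a long run asks whether the other's run was interrupted. An interruption returns the age to zero, which makes the following $n$ zeros less likely by a factor of roughly $e^{-V_n}$. When these factors are summable, the chance of no interruption stays bounded away from zero, however long the run. The other agent may then have one more zero at an end.

The age-dependent probabilities are of the kind introduced by Hofbauer (1977), and the interruptions form a pinning model (see Giacomin, 2007). An agent who sees a $1$ knows that the age has been reset, and the agents' signals differ only with probability $2\zeta$. The resets are thus frequent and almost public.

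### 3.2 Forbidden Transitions

Condition (B) also fails when $v_0=\infty$, which allows the past to rule out some profiles. Call a history *admissible* if, whenever one agent sees $0$ at dates $u-1$, $u$ and $u+1$, the other sees $0$ at date $u$.

Under $\theta'$, given the last two profiles, each profile other than $(1,1)$ that preserves admissibility has probability $1/8$. The remaining probability goes to $(1,1)$, which always preserves it. Any two profiles can follow two occurrences of $(1,1)$. The chain on the sixteen pairs of consecutive profiles is therefore irreducible and aperiodic. Start it from its stationary distribution.

**Lemma 3.** *This process escalates.*

**Proof.** By symmetry, consider agent 1. Let her longest run occupy dates $a,\ldots,b$, taking $a=1$ and $b=0$ if she has no zeros. Suppose $b<t$. Otherwise $a>1$, and the mirror image of the argument applies.

Take any history of agent 2 that is admissible together with hers. It is zero at dates $a+1,\ldots,b-1$. Set it to $0$ throughout $a,\ldots,b+1$, and to $1$ at $a-1$ and $b+2$ if these dates exist. This changes at most five specified dates.

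The result is admissible. Neither $a-1$ nor $b+2$ is the center of three zeros of agent 1, and any new triple of zeros of agent 2 is centered in $\{a+1,\ldots,b\}$. The modification is at most $32$-to-one, and it changes probabilities by a factor bounded independently of $t$. Since it gives agent 2 a longer run, the lemma follows. ∎

Thus ergodicity of a finite hidden Markov chain does not by itself ensure common learning.

**Proof of Proposition 2.2.** Suppose first that $v_0<\infty$. If $\lim nv_n<\infty$, apply Lemmas 1 and 2. If $\lim nv_n=\infty$, apply them to the smaller bound $\min\{v_n,2/(n+1)\}$, which also violates (B).

If $v_0=\infty$, use Lemmas 1 and 3, and let agent $\ell$'s date-$t$ signal be the pair $(z_{\ell t},z_{\ell,t+1})$. Both laws are then first-order Markov, with memory at most $(\infty,0,0,\ldots)$. Beliefs at date $t$ are the original beliefs at date $t+1$. ∎

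## 4 Latent Resets: A Memory-Based Condition for Common Learning

### 4.1 Assumptions and the Speed of Common Learning

**Assumption 1 (Fading Memory).** *Every $P^\theta$ has memory at most $v$, where $v$ satisfies (B).*

**Assumption 2 (Lower Bound).** *There is $\delta>0$ such that every positive probability $P^\theta(z_{t+1}=z\mid h_t)$, $t\ge0$, is at least $\delta$.*

Condition (B) forces $v_0<\infty$ and $v_n\to0$. Each conditional probability is then within a factor $e^{v_0}$ of its unconditional counterpart. Hence, given $\theta$, the set of possible profiles at a date does not depend on the history. Moreover, Assumption 2 is automatic for stationary laws.

**Proposition 3 (Speed).** *Under Assumptions 1 and 2, for every $q\in(1/2,1)$ and $\varepsilon>0$, and all sufficiently large $t$,*

$$r_t\le\sum_\theta p(\theta)\big[1-P^\theta(C^q_t(\theta))\big]\le e^{\varepsilon t}r_t.$$

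*In particular, the agents commonly learn if $r_t\to0$ exponentially.*

The first inequality is immediate, since both agents guess correctly when the true parameter is common $q$-belief. We prove the second.

### 4.2 Proof of Proposition 3: An Entropy Inequality

#### 4.2.1 Cells and Relative Entropy

Call a set of profiles, or of joint histories, *connected* if any two of its elements are joined by a chain within the set, each step of which leaves at least one agent's observation unchanged. A product of connected sets is connected, since we can change one date at a time.

Fix $\theta$ and $t$, and split each date's set of possible profiles into connected components. A *cell* is a product $S=S_1\times\cdots\times S_t$ of such components. Given $\theta$, either agent's history identifies the cell. With full support there is only one cell.

Fix a cell $S$ and let $\mu=P^\theta(\cdot\mid S)$. For $x=(x_1,\ldots,x_t)\in S$,

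$$\mu(x)\propto\prod_{u=1}^tg_u(x),\qquad g_u(x)=P^\theta(x_u\mid x_1,\ldots,x_{u-1})\in[\delta,1].$$

Let $H(\cdot\|\cdot)$ denote relative entropy. For a distribution $Q$ on $S$, with marginal $Q_\ell$ on agent $\ell$'s history, put

$$L_\ell(Q\|\mu)=H(Q\|\mu)-H(Q_\ell\|\mu_\ell),\qquad L=L_1+L_2.$$

By the chain rule, $L_\ell$ is the expected relative entropy between agent $\ell$'s conditional beliefs under $Q$ and under $\mu$. The next lemma says that $Q$ cannot be far from $\mu$ if it gives both agents nearly the same conditional beliefs as $\mu$.

**Lemma 4.** *For every $\varepsilon>0$ there is $\Gamma$, depending only on $\varepsilon$, $v$, $\delta$ and $Z$, such that for every $t$, cell $S$, and distribution $Q$ on $S$,*

$$H(Q\|\mu)\le\varepsilon t+\Gamma\big(1+L(Q\|\mu)\big).$$

The proof occupies the rest of Section 4.2. Choose $k$ with $(2V_k+2)/k\le\varepsilon$, and write $V=V_k$ and $\underline\pi=(\delta/|Z|)^k$. We begin with a bound for a single block of dates.

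**Lemma 5.** *There is $\gamma>0$ with the following property. If $T$ is a product of at most $k$ connected subsets of $Z$, and $\alpha,\pi$ are distributions on $T$ with $\pi\ge\underline\pi$ everywhere, then*

$$L(\alpha\|\pi)\ge\gamma\sum_{y\in T}\alpha(y)\Big[\log\frac{\alpha(y)}{\pi(y)}-1\Big]^+.$$

**Proof.** If $L_\ell(\alpha\|\pi)=0$, the ratio $\alpha/\pi$ depends only on agent $\ell$'s observation. By connectedness, $L=0$ then implies $\alpha=\pi$. So the continuous function $L$ is bounded away from zero on the compact set of pairs with $\pi\ge\underline\pi$ and $\max\alpha/\pi\ge e$. The sum in the lemma vanishes off that set and is at most $\log(1/\underline\pi)$ on it. Finally, there are only finitely many sets $T$. ∎

#### 4.2.2 Latent Resets

We give each date a random look-back length, following Berbee (1987), Kalikow (1990), and Comets, Fernández, and Ferrari (2002).

For $r\ge0$, let $g^r_u(x)$ be the minimum of $g_u(x')$ over those $x'\in S$ that agree with $x$ at dates $\max\{1,u-r\},\ldots,u$. Set $g_u^{-1}=0$. The function $g^r_u$ depends only on those dates, is nondecreasing in $r$, and equals $g_u$ for $r\ge u-1$. By Assumption 1,

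$$e^{-v_r}g_u\le g^r_u\le g_u. \tag{2}$$

Let $U=(U_u)$, indexed by all integers $u\le t$, be independent uniform variables on $(0,1]$, with joint law $\nu$. For $1\le u\le t$ define

$$R_u=\min\{r\ge0:U_u\le g^r_u(x)/g_u(x)\}.$$

Let $N=\lceil t/k\rceil$ and $s_i=t-(N-i)k$ for integers $i\le N$. For $1\le i\le N$, *block* $i$ consists of the positive dates in $(s_{i-1},s_i]$, and $X_i$ is the restriction of $x$ to it. There is a *reset* at $i\in\{0,\ldots,N\}$ if

$$u-R_u>s_i\quad\text{for all positive dates }u\in(s_i,t].$$

There are always resets at $0$ and $N$. Let $\mathcal R$ be the set of resets, a function of $(x,U)$. Block $i$ is *isolated* if $i-1,i\in\mathcal R$.

Define a distribution on the values of $X_i$ by

$$\pi_i(X_i)\propto\prod_{u\text{ in block }i}g_u^{\,u-s_{i-1}-1}(x).$$

Then $\pi_i\ge\underline\pi$. By (2), the product of these weights over all blocks lies between $e^{-NV}\prod_ug_u$ and $\prod_ug_u$. Hence $\pi=\pi_1\otimes\cdots\otimes\pi_N$ satisfies $\pi\le e^{NV}\mu$, and

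$$H(Q\|\mu)\le H(Q\|\pi)+NV. \tag{3}$$

**Lemma 6.** *Under $\mu\otimes\nu$, conditional on any value of $\mathcal R$ that isolates block $i$, the variable $X_i$ has law $\pi_i$ and is independent of the other blocks.*

**Proof.** The probability of $(x,R_1,\ldots,R_t)$ is proportional to $\prod_u\big(g_u^{R_u}(x)-g_u^{R_u-1}(x)\big)$.

A candidate value of $\mathcal R$ divides the dates into segments between consecutive resets. It is the realized value exactly when two conditions hold in each segment. First, no date of the segment looks back to an earlier segment. Second, every block boundary inside the segment is crossed by the look-back of some date in that segment.

Summing over the look-back lengths therefore gives a product of factors, each depending only on $x$ within one segment. If the segment is the single block $i$, the second condition is vacuous, and the sum telescopes to the weight defining $\pi_i$. ∎

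#### 4.2.3 Making Resets Frequent

If $\sum v_n=\infty$, resets may have vanishing frequency. Condition (B) lets us give them positive frequency at an arbitrarily small entropy cost *per reset*. Such changes of measure are familiar from pinning models (Giacomin, 2007).

Call an integer $i\le N$ a *sure reset* if $U_u\le\exp(-v_{u-s_i-1})$ for all $u\in(s_i,t]$. By (2), a sure reset $i\ge0$ is a reset for every $x$. Also let

$$G_i=\{U_u\le\exp(-v_{u-s_{i-1}-1})\text{ for all }u\in(s_{i-1},s_i]\}.$$

Then $\nu(G_i)=e^{-V}$. If $i\in\mathcal R$ and $G_i$ occurs, block $i$ is isolated.

**Lemma 7.** *For every $\lambda>0$ there are $\rho\in(0,1)$ and an integer $n_0$, independent of $t$, and a law $\nu'$ for $U$ such that:*

(a) $H(\nu'\|\nu)\le\lambda(\rho N+n_0)$;

(b) $\nu'(i\text{ is a sure reset})\ge\rho$ *for* $1\le i\le N-n_0$;

(c) $\nu'\big(G_i\mid(U_u)_{u>s_i}\big)\ge e^{-V}$ *for* $1\le i\le N$.

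**Proof.** Suppose $j$ is a sure reset and $i<j$. Since $v$ is nonincreasing, the inequalities required of $i$ already hold at dates after $s_j$. Only those in $(s_i,s_j]$ remain. Read backward from $N$, the sure resets thus form a renewal process under $\nu$, which visits $N-n$ with probability $e^{-V_{kn}}$.

By (B) and monotonicity, these probabilities have infinite sum. The renewal process is therefore recurrent, so its gap distribution $(f_n)$ has total mass one. Also, $f_1=e^{-V}>0$. Choose $M$ so that $\bar f=f_1+\cdots+f_M$ satisfies $\log(1/\bar f)\le\lambda/4$.

Let $J$ be the number of sure resets in $\{1,\ldots,N\}$, and put

$$D=\bar f^{-J}\,\mathbf 1\{\text{every }i\in\{1,\ldots,N\}\text{ has a sure reset in }\{i-M,\ldots,i-1\}\}.$$

The indicator says exactly that the first $J$ gaps are at most $M$. Thus $D$ is the likelihood ratio for drawing gaps from $(f_n/\bar f)_{n\le M}$ until the process falls below $1$. Define $d\nu'=D\,d\nu$.

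Let $1/(2\rho)$ be the mean of this truncated gap distribution. By the renewal theorem, its renewal probabilities converge to $2\rho$, and so lie in $[\rho,4\rho]$ from some index $n_0$ on. This proves (b). It also gives (a), since

$$H(\nu'\|\nu)=\log(1/\bar f)\,E_{\nu'}J\le\tfrac\lambda4(4\rho N+n_0).$$

Lowering any $U_u$ can only add sure resets, and so can only raise $D$. Fix $(U_u)_{u>s_i}$. Then $D$ and $\mathbf 1_{G_i}$ are bounded nonincreasing functions of finitely many independent variables. Such functions are nonnegatively correlated (Harris, 1960), which gives (c). ∎

#### 4.2.4 Proof of Lemma 4

Apply Lemma 7 with $\lambda=\gamma e^{-V}/2$. Let $\tilde Q$ and $\tilde\mu$ be the laws of $(x,\mathcal R)$ under $Q\otimes\nu'$ and $\mu\otimes\nu$, respectively. Put $N'=\max\{N-n_0,0\}$. For $1\le i\le N'$ define

$$m_i=\tilde Q(i\in\mathcal R\mid X_{\le i}),\qquad a_i=\tilde Q(i\text{ isolated}\mid X_{\le i}),$$

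$$\bar a_i=\tilde Q(i\text{ isolated}\mid X_{<i}),\qquad w_i=\frac{Q(X_i\mid X_{<i})}{\pi_i(X_i)},$$

and let $m_0=1$. We have

$$m_i\ge\rho,\qquad a_i\ge e^{-V}m_i,\qquad \bar a_i\le m_{i-1}. \tag{4}$$

The first inequality follows from Lemma 7(b), because $U$ is independent of $x$. The second follows from Lemma 7(c), because for fixed $x$ the event $i\in\mathcal R$ depends only on $(U_u)_{u>s_i}$. The third holds because isolating block $i$ requires a reset at $i-1$.

*Step 1: Reduction to isolated blocks.* By data processing, $H(\tilde Q\|\tilde\mu)\le H(Q\|\mu)+H(\nu'\|\nu)$. The relative entropy between the two laws of $(h_{\ell t},\mathcal R)$ is at least $H(Q_\ell\|\mu_\ell)$. Subtracting and using the chain rule,

$$L_\ell(Q\|\mu)+H(\nu'\|\nu)\ge\sum_{i=1}^NE_{\tilde Q}\,H\Big(\tilde Q(X_i\in\cdot\mid X_{<i},h_{\ell t},\mathcal R)\,\Big\|\,\tilde\mu(X_i\in\cdot\mid X_{<i},h_{\ell t},\mathcal R)\Big).$$

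All the relative entropies are nonnegative. Keep only the terms $i\le N'$, and in each keep only the event that block $i$ is isolated. On that event, by Lemma 6, the second argument is $\pi_i$ conditioned on agent $\ell$'s signals in block $i$.

Now average the first argument over $\mathcal R$ within that event, and over agent $\ell$'s signals after block $i$. By convexity of relative entropy, term $i$ is at least $E_Q[\bar a_iL_\ell(\alpha_i\|\pi_i)]$, where

$$\alpha_i=\tilde Q(X_i\in\cdot\mid X_{<i},\ i\text{ isolated}).$$

Bayes' rule gives $\alpha_i(X_i)=Q(X_i\mid X_{<i})\,a_i/\bar a_i$. Summing over the agents and applying Lemma 5,

$$L(Q\|\mu)+2H(\nu'\|\nu)\ge\gamma\sum_{i\le N'}E_Q\Big(a_i\Big[\log\frac{w_ia_i}{\bar a_i}-1\Big]^+\Big). \tag{5}$$

*Step 2: Telescoping.* Conditioning on isolation can distort the distribution of a block severely, through the factor $a_i/\bar a_i$. However, (4) gives

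$$a_i\Big[\log\frac{w_ia_i}{\bar a_i}-1\Big]^+\ge\rho e^{-V}\big(\log w_i-V-1+\log m_i-\log m_{i-1}\big).$$

Summed over $i\le N'$, the last two terms telescope to $\log m_{N'}\ge\log\rho$. Substitute into (5), and use Lemma 7(a) and the choice of $\lambda$:

$$\sum_{i\le N'}E_Q\log w_i\le N(V+1)+\log\frac1\rho+\frac{e^V}{\gamma\rho}L(Q\|\mu)+N+\frac{n_0}\rho.$$

The left side consists of the first $N'$ terms in the chain rule for $H(Q\|\pi)$. There are at most $n_0$ further terms, each at most $\log(1/\underline\pi)$. With (3), we obtain

$$H(Q\|\mu)\le N(2V+2)+\frac{e^V}{\gamma\rho}L(Q\|\mu)+\log\frac1\rho+\frac{n_0}\rho+n_0\log\frac1{\underline\pi}.$$

Since $N\le t/k+1$ and $(2V+2)/k\le\varepsilon$, this proves the lemma. ∎

### 4.3 Proof of Proposition 3: Common Learning

#### 4.3.1 The Sequence of Events

Fix $q$, $\varepsilon$, $\theta$ and $t$, and let $\eta=1-\sqrt q$. Within each cell, begin with the sets of doubtful histories

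$$A^0_\ell=\{h_{\ell t}:P(\theta\mid h_{\ell t})<\sqrt q\}.$$

Enlarge these sets one history at a time. A history $h_{\ell t}$ is added to $A_\ell$ whenever $\mu(A_{3-\ell}\mid h_{\ell t})>\eta$. The process stops, since there are finitely many histories. Let $F^\theta_t$ be the event that the parameter is $\theta$ and neither agent's history lies in her final set for the realized cell.

#### 4.3.2 The Parameter is Learned and the Event is $q$-Evident

On $F^\theta_t$, each agent gives $\theta$ probability at least $\sqrt q$. Given $\theta$ she knows the cell, and assigns probability at least $1-\eta$ to the other's history being outside his final set. Thus $P(F^\theta_t\mid h_{\ell t})\ge\sqrt q\,(1-\eta)=q$. By Proposition 1, $F^\theta_t\subset C^q_t(\theta)$.

#### 4.3.3 The Event is Likely

Take $\Gamma$ from Lemma 4 with $\varepsilon/2$ in place of $\varepsilon$, and put

$$\kappa_t=\exp\big\{-\varepsilon t/2-\Gamma\big(1+2\log(2/\eta)\big)\big\}.$$

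For any sets $A_1,A_2$ of private histories in a cell, we claim that

$$\mu(A_1\cap A_2)\ge\tfrac\eta2\big(\mu(A_1)+\mu(A_2)\big)>0\quad\Longrightarrow\quad\mu(A_1\cap A_2)\ge\kappa_t. \tag{6}$$

To see this, let $Q=\mu(\cdot\mid A_1\cap A_2)$, so that $H(Q\|\mu)=-\log\mu(A_1\cap A_2)$. Since $Q_\ell$ is supported on $A_\ell$, we have $H(Q_\ell\|\mu_\ell)\ge-\log\mu(A_\ell)$. Hence $L_\ell(Q\|\mu)\le\log(2/\eta)$, and Lemma 4 gives (6).

We now follow the enlargement process, with accounting in the spirit of Kajii and Morris (1997). Let $\sigma=\mu(A_1)+\mu(A_2)$, and let $b$ be its initial value. Adding a history $h$ raises $\sigma$ by $\mu(h)$ and raises $\mu(A_1\cap A_2)$ by more than $\eta\mu(h)$. At every stage, therefore,

$$\mu(A_1\cap A_2)\ge\eta(\sigma-b).$$

If $b=0$, nothing is added. Otherwise, consider the first step, if any, after which $\sigma\ge2b$. The hypothesis of (6) then holds. The set left unchanged at that step has probability less than $2b$, so $\kappa_t\le\mu(A_1\cap A_2)<2b$.

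Thus either $\sigma$ stays below $2b$, or $2b/\kappa_t>1$. In every case the final sets satisfy $\mu(A_1\cup A_2)\le2b/\kappa_t$. Averaging over cells and parameters, and applying (1) with $\sqrt q$,

$$\sum_\theta p(\theta)\big[1-P^\theta(F^\theta_t)\big]\le\frac{8r_t}{\eta\kappa_t}.$$

This is at most $e^{\varepsilon t}r_t$ for large $t$, which proves Proposition 3. ∎

### 4.4 Proof of Proposition 2.1

The remaining ingredient is a standard coupling argument, given in Appendix A.2.

**Lemma 8.** *Suppose the laws $P^\theta$ are stationary and satisfy Assumption 1. If agent $\ell$'s signal process has a different law under each $\theta$, she has an estimator of $\theta$ whose error probability vanishes exponentially under every $\theta$.*

If two parameters give an agent's signals the same law, her posterior odds between them never change, and she does not learn. Individual learning therefore implies the hypothesis of Lemma 8 for both agents, so $r_t\to0$ exponentially. Assumption 2 holds by stationarity, and Proposition 3 gives common learning. ∎

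## 5 Hidden States, Actions, and Additional Agents

### 5.1 Hidden Markov Signals

In the model of CEMS, a finite hidden state follows a $\theta$-dependent Markov chain with an arbitrary initial distribution. Signal profiles are independent given the states, with distribution $\phi^{x\theta}$ in state $x$.

**Corollary 1.** *Suppose that, for each $\theta$, the hidden chain is irreducible and aperiodic and the support of $\phi^{x\theta}$ does not depend on $x$. Then the bounds of Proposition 3 hold, and individual learning implies common learning.*

The proof is in Appendix A.3. Section 3.2 shows that the support condition cannot simply be removed.

### 5.2 Signals That Depend on Actions

CEMS were motivated by repeated games. Suppose that each period agent $\ell$ chooses an action $a_\ell$ and then observes a private outcome $y_\ell$, both from finite sets. Given $\theta$ and the action profile, the outcome profile has a fixed full-support distribution. Put $z_\ell=(a_\ell,y_\ell)$. Say that a behavior strategy has memory at most $v^\ell$ if its action probabilities satisfy the inequality of Definition 2 across private histories.

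**Corollary 2.** *Suppose the strategies play every action with probability bounded away from zero, and have memories at most $v^1$ and $v^2$. If $v^1+v^2$ satisfies (B), the conclusions of Proposition 3 hold.*

**Proof.** The conditional probability of a profile is the product of two action probabilities and an outcome probability. Assumptions 1 and 2 follow. ∎

This covers all strategies with bounded recall and fixed trembles, including those that vary with calendar time.

### 5.3 Additional Agents and Remaining Cases

If every signal profile is always possible, Propositions 2.1 and 3 hold for any finite number $I$ of agents. For any pair of agents, $Z$ is connected by steps that preserve the signal of one member of the pair. The proof of Lemma 4 then applies verbatim to that pair.

In Section 4.3, add $h_{\ell t}$ when $\mu(\bigcup_{m\ne\ell}A_m\mid h_{\ell t})>\eta$, and let $\sigma=\sum_\ell\mu(A_\ell)$. Then $\sum_{\ell<m}\mu(A_\ell\cap A_m)\ge\eta(\sigma-b)$. When $\sigma$ first reaches $2b$, some pair satisfies $\eta\sigma/I^2\le\mu(A_\ell\cap A_m)<2b$. The argument concludes as before, with different constants.

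Two cases are not settled here. We have not shown that (B) is necessary for irregular memory bounds. And for nonstationary signals, Proposition 3 yields common learning only when individual learning is exponentially fast.

## A Appendix: Proofs

### A.1 Proof of Lemma 2

Write $K_n=e^{-V_n}$ and $\beta=\sup_m(m+1)v_m<\infty$. If $(n-1)/2\le m<n$, then $K_m/K_n\le e^{(n-m)v_m}\le e^\beta$. Hence

$$\sum_{m=0}^{n-1}K_mK_{n-1-m}\le\Lambda K_n,\qquad\Lambda=2e^\beta\sum_jK_j<\infty.$$

Merging two indices at a time gives, by induction,

$$\sum_{m_0+\cdots+m_r=n-r}K_{m_0}\cdots K_{m_r}\le\Lambda^rK_n, \tag{A.1}$$

where the indices are nonnegative. Take $\zeta\le1/(8\Lambda)$.

By symmetry, consider agent 1. Fix her history, and let $I$ be a longest run, of length $n<t$. Suppose first that $n\ge1$. Whenever she sees $1$, the age returns to zero, whatever agent 2 sees.

Consider a pattern of agent 2's signals on $I$ in which $r$ ones separate runs of lengths $m_0,\ldots,m_r$. Its conditional probability is proportional to

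$$(4\zeta)^rK_{m_0}\cdots K_{m_r}$$

times a boundary factor in $[2/3,4/3]$. This factor has two sources:

- If $I$ ends before $t$, agent 1's next signal is $1$. This has probability in $[2/3,1]$ at every age.
- If $I$ starts at date 1, the initial age is random, and $K_{m_0}$ is replaced by $\sum_j\xi_jK_{j+m_0}/K_j$. This lies in $[K_{m_0},\frac43K_{m_0}]$, because $K_jK_{m_0}\le K_{j+m_0}\le K_{m_0}$ and $\xi_j/K_j\le4^{-j}$.

By (A.1), the total weight of all patterns is at most $2\sum_r(4\zeta\Lambda)^r\le4$ times that of the all-zero pattern. So agent 2 sees only zeros on $I$ with conditional probability at least $1/4$.

Let $s$ be a date adjacent to $I$, or any date if $n=0$. Agent 1 sees $1$ at $s$, so agent 2's signal there does not affect later probabilities. Given all other signals and the initial age, that signal is therefore $0$ with probability at least $\zeta$. The process escalates with $\eta=\zeta/4$. ∎

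### A.2 Proof of Lemma 8

We use the coupling of Bressaud, Fernández, and Galves (1999). Fix $\theta$ and two possible histories of the same length $s$. Extend them one period at a time, making the new profiles agree with maximal probability. If the histories agree in their last $j$ periods, this probability is at least $e^{-v_j}$.

After $n$ steps, the length of the current agreement therefore stochastically dominates $Y_n$. Here $Y_0=0$, and $Y$ moves from $j$ to $j+1$ with probability $e^{-v_j}$, and otherwise to $0$. The mean return time of $Y$ to $0$ is $\sum_ne^{-V_n}=\infty$. Hence $\Pr(Y_n=0)\to0$, and $\Pr(Y_n<m)\to0$ for each $m$.

Take a word of $m$ signals of agent $\ell$, and $\varepsilon>0$. For a sufficiently large $n\ge m$, the probability given $h_s$ that the word ends at date $s+n$ is within $\varepsilon$ of its stationary probability, uniformly in $s$ and $h_s$. Consider the fraction of the dates $n,2n,\ldots\le t$ at which the word ends. By the Azuma–Hoeffding inequality, this fraction is within $2\varepsilon$ of the stationary probability, except with probability exponentially small in $t$.

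Each pair of parameters disagrees about the probability of some word, and so admits a test with exponentially small errors. Estimate $\theta$ by the parameter that wins all its pairwise tests, choosing arbitrarily if there is none. ∎

### A.3 Proof of Corollary 1

Fix $\theta$, with transition matrix $\Pi$ and initial distribution $\iota$. For each possible profile $z$, let $M_z=\operatorname{diag}_x(\phi^{x\theta}(z))\,\Pi$. The probability of $h_t$ is the total mass of the vector $\iota M_{z_1}\cdots M_{z_t}$. Normalized, this vector is the conditional distribution of the next state.

Choose $d$ with $\Pi^d$ strictly positive. The products of $d$ matrices $M_z$ form a finite set of strictly positive matrices. In Hilbert's projective metric, a strictly positive matrix has an image of finite diameter and is a strict contraction (Birkhoff, 1957). So two histories that agree in their last $n\ge d$ periods give conditional state probabilities whose log ratios are exponentially small in $n$. In addition, every possible profile has conditional probability at least the smallest positive $\phi^{x\theta}(z)$. Thus Assumptions 1 and 2 hold, with summable $v$, and Proposition 3 applies.

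Positivity of the product of the first $d$ matrices also shows that replacing $\iota$ by the stationary distribution changes the probability of every history by a uniformly bounded factor. If two stationary versions gave an agent's signals the same law, her posterior odds between those parameters would be bounded, and she would not learn. Under individual learning, Lemma 8 therefore applies to the stationary versions. Its estimators retain exponentially small errors under the original laws, so Proposition 3 gives common learning. ∎
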